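# Stochastic Hamiltonian Systems with Two Temperatures: Exponential Cost of Computing the Invariant Measure for Convex Potentials at Low Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$ coupled oscillators with friction $\gamma$ and a potential $V$ such that $0<m\le\nabla^2V\le L$. Each oscillator is attached to a heat bath at one of two temperatures. Averages under the invariant measure can be computed at a cost polynomial in $d$ when the temperatures are equal, or when $\gamma>\sqrt L-\sqrt m$.

We treat the case $\gamma\le(\sqrt L-\sqrt m)/K_0$, where $K_0$ is an absolute constant, with two fixed temperatures that are distinct but arbitrarily close. We prove that every randomized algorithm based on local evaluations of $V$ needs, in the worst case, exponentially many evaluations in $d$ to approximate the mean of one coordinate. This holds even when an error of a small multiple of $\sqrt d$ is allowed. For some $V$, the relaxation time of the system is also exponential in $d$.

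Keywords: stochastic Hamiltonian systems, invariant measure, non-equilibrium steady state, simulation, curse of dimension, metastability

AMS Subject Classification: Primary 60H10, 65C30, 65Y20; Secondary 60J60, 82C31

## 1. Introduction

Let the positions $X_t\in\mathbf R^d$ and velocities $Y_t\in\mathbf R^d$ of $d$ oscillators solve

$$\begin{cases} dX_t=Y_t\,dt,\\ dY_t=-\nabla V(X_t)\,dt-\gamma Y_t\,dt+\sqrt{2\gamma\Theta}\;dW_t.\end{cases}\tag{1.1}$$

Here $(W_t)$ is a standard Brownian motion, and $\Theta$ is a diagonal matrix whose positive entries are the temperatures. Given $0<m<L$, let $\mathcal V_d$ be the set of smooth functions on $\mathbf R^d$ such that

$$\nabla V(0)=0,\qquad m\,Id\le\nabla^2V\le L\,Id.$$

For $V\in\mathcal V_d$ there is a unique invariant probability measure $\mu_V$. It has moments of all orders, and

$$\big\|\mathsf P_z\{(X_t,Y_t)\in\cdot\,\}-\mu_V\big\|_{TV}\le C(1+|z|^2)e^{-\lambda t}\tag{1.2}$$

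for some $C,\lambda>0$ depending on the system. See Mattingly, Stuart and Higham [12, Theorem 3.2].

Explicit formulae for the invariant measure of a nonlinear system usually require a relation between the noise and the damping (Soize [19]). Talay [20] studied simulation as a means of computing averages without such a formula, partly because the Fokker–Planck equation cannot be solved numerically in large dimension. He proved exponential decay of the centered semigroup and of its derivatives, and expanded the error of the implicit Euler scheme. Systems such as (1.1) appear in his concluding section.

His estimates do not track the dimension. They therefore leave open a question that motivates the method: does simulation escape the curse of dimension when $\mu_V$ is not explicit? The class $\mathcal V_d$ is a very favourable test, since the energy is uniformly convex. We consider the simplest average,

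$$I(V):=\int x_1\,\mu_V(dx,dy).$$

It can be computed at polynomial cost in two known cases.

- **Equal temperatures.** Then $\mu_V$ is a strongly log-concave Gibbs measure, which can be sampled in polynomial time (Dalalyan [5], Durmus and Moulines [6]). The diffusion relaxes at a rate independent of $d$ for every $\gamma>0$ (Villani [21]; Cao, Lu and Wang [4]).
- **High friction.** If $\gamma>\sqrt L-\sqrt m$, two solutions driven by the same noise approach each other at a rate independent of $d$ and $\Theta$. See Monmarché [15] and Remark 2.2 below.

Other quantitative results out of equilibrium assume a weak anharmonicity (Menegaki [14], Lu [11]) or a weak mean field interaction (Huang, Kopfer, Monmarché and Ren [10]).

One might expect the first case to extend to nearly equal temperatures. The objective of this paper is to show that it does not, whatever the algorithm. If the friction lies below the contraction threshold by an absolute factor, then any fixed difference of temperatures makes the worst-case cost of computing $I(V)$ exponential in $d$. The admissible range of frictions does not shrink as the temperatures approach each other.

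Earlier negative results are of a different kind. Monmarché [15] shows that convexity does not imply pathwise contraction, but this failure also occurs at equilibrium, where relaxation is fast. The lower bounds of Bou-Rabee [2] concern particular discretization schemes. The exponential lower bounds of Ge, Lee and Risteski [9] hold for all algorithms, but concern non convex potentials.

Several ideas used below are borrowed.

- Building a heat bath from many oscillators goes back to Ford, Kac and Mazur [7]. The product rule (3.3) is that of mode coupling theory [1].
- Thermal machines that create virtual temperatures outside the range of their baths, and their concatenation, are studied for quantum systems in [3, 18].
- Our hidden signs are those of the Mattis model [13]. We compare transition costs in the manner of Freidlin and Wentzell [8], and use the oracle model of Nemirovsky and Yudin [16].

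**Classical inequalities and assumptions.** Let $\eta_1,\dots,\eta_N$ be independent and centered. Rosenthal's inequality [17] gives, for $r\ge2$, a constant $\beta_r$ such that

$$\Big\|\sum\eta_j\Big\|_{L^r}\le\beta_r\Big\{\Big(\sum\mathsf E\,\eta_j^2\Big)^{1/2}+\Big(\sum\mathsf E|\eta_j|^r\Big)^{1/r}\Big\}.\tag{1.3}$$

If $|\eta_j|\le M$ and $\sum\mathsf E\,\eta_j^2\le Nv$, Bernstein's inequality gives, for $s>0$,

$$\mathsf P\Big\{\sum\eta_j\ge Ns\Big\}\le\exp\Big(-\frac{Ns^2}{2v+2Ms/3}\Big).\tag{1.4}$$

For two probability measures and an event $E$, the relative entropy satisfies

$$\widetilde{\mathsf P}(E)\log\frac1{\mathsf P(E)}\le\operatorname{Ent}(\widetilde{\mathsf P}\,|\,\mathsf P)+\log2.\tag{1.5}$$

An *algorithm* knows $d,m,L,\gamma,\Theta$. It queries points of $\mathbf R^d$, adaptively and possibly at random, and returns a number. A query at $x$ reveals the germ of $V$ at $x$, and so all its derivatives there. Only queries are counted.

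**Hypothesis 1.1.** The numbers $m,L,\gamma,\theta_1,\theta_2$ do not depend on $d$, and

$$0<m<L,\qquad 0<\theta_2<\theta_1,\qquad 0<\gamma\le\frac{\sqrt L-\sqrt m}{K_0},$$

where $K_0$ is the absolute constant fixed in Subsection 5.2.

## 2. Exponential lower bounds in large dimension

**Theorem 2.1.** *Suppose that Hypothesis 1.1 holds. There exist $c>0$ and $d_0$, depending on $m,L,\gamma,\theta_1,\theta_2$, with the following property. For every $d\ge d_0$ there is a diagonal matrix $\Theta$ with entries in $\{\theta_1,\theta_2\}$ such that:*

(i) *For every algorithm making at most $e^{cd}$ queries, there is $V\in\mathcal V_d$ for which its output $\widehat I$ satisfies*

$$\mathsf P\big\{|\widehat I-I(V)|>c\sqrt d\big\}>\tfrac13.$$

(ii) *There is $V\in\mathcal V_d$ for which the first coordinate of the solution started at the minimum of the energy satisfies*

$$\big|\mathsf E_{0,0}\,X^1_t-I(V)\big|\ge c\sqrt d\qquad\text{for all }0\le t\le e^{cd}.$$

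*Remark* 2.1. The order $\sqrt d$ cannot be increased. In the stationary state, Itô's formula gives $\mathsf E[X\cdot\nabla V(X)]=\mathsf E|Y|^2=\operatorname{tr}\Theta$. Hence the answer $0$, which needs no query, has error at most $\sqrt{\theta_1d/m}$.

*Remark* 2.2. The condition on $\gamma$ is sharp up to the value of $K_0$. If $\gamma>\sqrt L-\sqrt m$, choose $\omega>0$ with $(\omega-\gamma/2)^2<m$ and $L<(\omega+\gamma/2)^2$. Let $(x,y)$ be the difference of two solutions with the same noise. Put $p=y+\gamma x/2$ and $\mathcal E=\omega^2|x|^2+|p|^2$. Then

$$\dot{\mathcal E}=-\gamma\mathcal E+2p\cdot(\omega^2+\gamma^2/4-H_t)x,\qquad m\le H_t\le L,$$

where $H_t$ is an average of Hessians. Thus $\dot{\mathcal E}\le-\lambda\mathcal E$ with $\lambda>0$ independent of $d$. The Euler scheme with small step $h$, started at the origin, then has $L^2$ error $O(\sqrt{hd})$ uniformly in time. Averaging independent runs computes $I(V)$ at polynomial cost.

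The proof of Theorem 2.1 has four parts.

1. We construct finite nonlinear networks in which one coordinate behaves like a prescribed linear system. The Hessian bound does not deteriorate when the construction is iterated (Section 3).
2. We iterate a resonant interaction that multiplies small temperature differences by about $9/5$. This produces a difference of absolute size (Section 4).
3. We couple many such networks through a mean field. The resulting system has a second metastable state, and its invariant measure does not concentrate on the first one (Subsections 5.1–5.3).
4. We hide the coupling behind unknown signs (Subsection 5.4).

**Choice of units.** Set

$$\Omega=\frac{\sqrt L+\sqrt m}{\gamma},\qquad \Delta=\frac{\sqrt L-\sqrt m}{\gamma},\qquad T_*=\frac{\theta_2}{\theta_1}\in(0,1).$$

Rescale time so that the friction is $2$, and length so that the higher temperature is $\Omega^2$. The Hessian bounds become $(\Omega\mp\Delta)^2$, and $K_0\le\Delta<\Omega$. It is therefore enough to construct, for all $\Omega\ge K_0$ and $T_*\in(0,1)$, suitable potentials with $\nabla V(0)=0$ and

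$$\boxed{\ \|\nabla^2V-\Omega^2\,Id\|\le K_0\,\Omega.\ }\tag{2.1}$$

They will have the form

$$V(x)=\frac12\sum_i(\omega_i^2+1)x_i^2-\Omega\,U(x).\tag{2.2}$$

Below, $A,A_0,A_1$ denote absolute constants. Norms of matrices are operator norms.

## 3. Networks with a prescribed linear response

An oscillator with frequency $\omega$ and relative temperature $T\in\{1,T_*\}$, subject to a force $f$, solves

$$\ddot x+2\dot x+(\omega^2+1)x=\Omega f+2\Omega\sqrt T\,\dot W.\tag{3.1}$$

Its *free motion* $x^0$ is the stationary solution on $\mathbf R$ with $f=0$. It has covariance $TS_\omega$, and a bounded force adds $\chi_\omega*f$ to it, where for $t\ge0$

$$S_\omega(t)=\frac{\Omega^2e^{-t}}{\omega^2+1}\Big(\cos\omega t+\frac{\sin\omega t}\omega\Big),\qquad\chi_\omega(t)=\frac\Omega\omega e^{-t}\sin\omega t.$$

If $|\omega-\Omega|\le K$ and $1\le K\le\Omega/4$, then

$$Z_\omega:=(S_\omega,\chi_\omega)=e^{-t}\big\{(\cos\omega t,\sin\omega t)+O(K/\Omega)\big\}.\tag{3.2}$$

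A *pair* is a couple $(S,\chi)$ of functions on $\mathbf R_+$. In convolutions, $S$ is extended evenly and $\chi$ is extended by zero. We multiply pairs by the rule

$$\boxed{\ (S,\chi)(S',\chi'):=(SS',\ S\chi'+S'\chi).\ }\tag{3.3}$$

For a process $\xi$ indexed by $\mathbf R$, put $\|\xi\|_r=\sup_t\|\xi(t)\|_{L^r}$.

**Definition 3.1.** A *$K$-network* consists of finitely many oscillators with $|\omega_i-\Omega|\le K$, and a smooth function $U$ with bounded derivatives, such that $\nabla U(0)=0$ and

$$|v\cdot\nabla^2U(x)v|\le K(2|v|^2-v_1^2)\qquad\text{for all }x,v.\tag{3.4}$$

The first oscillator is the *root*. A *trajectory* is a couple of measurable processes $(x,f)$, on any probability space carrying independent free motions $x_i^0$, such that $|f|\le1$ and

$$x_i=x_i^0+\chi_{\omega_i}*\big(\partial_iU(x)+f\,\mathbf I_{i=1}\big)\quad\text{on }\mathbf R.$$

The force $f$ may depend on the free motions in an arbitrary way.

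**Definition 3.2.** A real, exponentially decaying pair $(S,\chi)$ is *$K$-realizable* if there is a sequence of $K$-networks with the following property. Each has a centered process $\xi$, determined by its free motions, with covariance $S$ and all norms $\|\xi\|_r$ finite. Along the sequence, for every $r\ge2$,

$$\limsup\|\xi\|_r\le\beta_rS(0)^{1/2},\qquad\sup_{\text{trajectories}}\|x_1-\xi-\chi*f\|_r\longrightarrow0.\tag{3.5}$$

A single oscillator realizes $(TS_\omega,\chi_\omega)$. The moment bound follows from (1.3), because a Gaussian variable is a sum of arbitrarily many independent, identically distributed ones.

A *bath of size $\Lambda$* is a pair

$$B=(Q,\Sigma)=\sum_Jc_J\prod_{i\in J}(S_i,\chi_i).\tag{3.6}$$

Here the sets $J$ have one or three elements and partition an index set of cardinality at most $\Lambda$. The coefficients satisfy $0\le c_J\le\Lambda$, and each $(S_i,\chi_i)$ is $K$-realizable with $S_i(0)\le2$.

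Let $\mathcal A=\mathbf C\mathbf 1\oplus L^1(\mathbf R_+)$ be the convolution algebra with unit $\mathbf 1$. An integrable, possibly complex, pair $B=(Q,\Sigma)$ is *stable at $\omega$* if $\mathbf 1-\vartheta\chi_\omega*\Sigma$ is invertible in $\mathcal A$ for every $\vartheta\in[0,1]$. We then put $R=(\mathbf 1-\chi_\omega*\Sigma)^{-1}$ and

$$\mathcal F_\omega(B):=\big(R*\check R*(S_\omega+\chi_\omega*\check\chi_\omega*Q),\ R*\chi_\omega\big),\tag{3.7}$$

where the check denotes time reflection. This is the pair of an oscillator subject to an extra noise of covariance $Q$ and a memory force with kernel $\Sigma$.

**Proposition 3.1.** *For every $\Lambda$ there is $K(\Lambda)$ with the following property. Let $K\ge K(\Lambda)$ and $|\omega-\Omega|\le K\le\Omega/4$. If a bath $B$ of size $\Lambda$ is stable at $\omega$, then $\mathcal F_\omega(B)$ is $K$-realizable, by networks whose root has relative temperature $1$.*

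The same $K$ appears in the bath and in the conclusion. To obtain this we must truncate the interaction. The next lemma shows that a slow truncation creates no motion of large amplitude.

Fix a smooth $\zeta:\mathbf R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $z=(s,q)\in\mathbf R^2$ and $k\ge1$, set

$$\Phi_k(z)=sq\,\zeta\Big(\varepsilon\log\frac{|z|}k\Big),\qquad G_k=(\partial_q\Phi_k,\partial_s\Phi_k),\qquad D=\begin{pmatrix}0&\chi_\omega\\ \Sigma&0\end{pmatrix}.$$

**Lemma 3.1.** *Let $B$ be as in Proposition 3.1. There are $\varepsilon>0$ and $C$, independent of $k$ and of $r\ge2$, such that $\|\nabla^2\Phi_k\|\le2$ and any measurable processes with $z=e+D*G_k(z)$ satisfy $\|z\|_r\le C(1+\|e\|_r)$.*

*Proof.* Put $\ell=\chi_\omega*\Sigma$, so that $D*D=\ell\,Id$. As $c\downarrow0$, the function $e^{ct}\ell$ tends to $\ell$ in $L^1$. The invertible elements of $\mathcal A$ form an open set. By compactness of $[0,1]$, for small $c$ the elements $e^{ct}(\mathbf 1-\vartheta\ell)^{-1}$ are therefore bounded in $\mathcal A$. Hence

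$$R_\vartheta:=(\mathbf 1-\vartheta D)^{-1}*D=(\mathbf 1-\vartheta^2\ell)^{-1}*(\mathbf 1+\vartheta D)*D$$

satisfies $|R_\vartheta(t)|\le Ce^{-ct}$, uniformly in $\vartheta\in[0,1]$. The same bound on the inverse shows that (3.7) decays exponentially.

We may suppose $\|e\|_r<\infty$. Then $\|z\|_r<\infty$, because $G_k$ is bounded. Almost surely, for all $\vartheta\in[0,1]$,

$$z=e+\vartheta R_\vartheta*e+R_\vartheta*(G_k(z)-\vartheta z).\tag{3.8}$$

Write $\zeta_k(\varrho)=\zeta(\varepsilon\log(\varrho/k))$. Differentiation gives $\|\nabla^2\Phi_k\|\le1+A\varepsilon$ and $|G_k(z)-\zeta_k(|z|)z|\le A\varepsilon|z|$. Since $x(1+|\log x|)\le1+x^2$, it follows that

$$|G_k(z)-\zeta_k(\varrho)z|\le A\varepsilon\big(\varrho+|z|^2/\varrho\big)\qquad\text{for all }\varrho>0.$$

For a given $t$, evaluate (3.8) at $t$ with the random number $\vartheta=\zeta_k(\varrho(t))$, where

$$\varrho(t)^2=1+\int_0^\infty e^{-cu}|z(t-u)|^2du.$$

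We obtain

$$|z(t)|\le|e(t)|+C\int_0^\infty e^{-cu}|e(t-u)|\,du+C\varepsilon\varrho(t).$$

Minkowski's inequality gives $\|\varrho\|_r\le1+c^{-1/2}\|z\|_r$. For small $\varepsilon$, the term containing $\|z\|_r$ is absorbed by the left hand side. □

*Proof of Proposition 3.1.* **Step 1. Construction.** Fix $k$, and let $n$ be large. For each index $i$ in (3.6), choose a network of rank at least $n$ in the sequence realizing $(S_i,\chi_i)$, with error in (3.5) at most $1/n$ for $r=n$. Take $n$ independent copies of this family. In the $j$th copy, let $a_j=(a_{ji})_i$ be the vector of roots and $\xi_j$ the vector of associated processes. For large $n$ we have $\mathsf E|\xi_j(t)|^6\le\Lambda'$, where $\Lambda'$ depends only on $\Lambda$.

Add a new root $s$, with frequency $\omega$ and relative temperature $1$. Define

$$\phi(a)=\sum_J\sqrt{c_J}\prod_{i\in J}a_i,\qquad q=\frac1{\sqrt n}\sum_j\phi(a_j),\qquad p=\frac1n\sum_j|a_j|^6.$$

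The interaction of the new network is the sum of those of the subnetworks and of

$$U_*=\zeta(p-\Lambda')\,\Phi_k(s,q).$$

This function has compact support in $(s,a_1,\dots,a_n)$, and $\nabla U_*(0)=0$.

On its support $p\le\Lambda'+1$, so $\max_j|a_j|=O(n^{1/6})$. As $\phi$ has degree at most three, we have there $|\nabla q|^2\le\Lambda''$, with $\Lambda''\ge1$ depending only on $\Lambda$. We also have

$$\|\nabla^2q\|+\max_j|\nabla_{a_j}q|+|\nabla p|+\|\nabla^2p\|=O(n^{-1/6}).$$

For large $n$ it follows that

$$\|\nabla^2U_*\|\le K(\Lambda):=2\Lambda''+1,$$

and that the forces $f_j:=\nabla_{a_j}U_*$ satisfy $|f_j|\le1$. The function $U_*$ involves only the new root and the old roots. Adding its Hessian bound to the inequalities (3.4) of the subnetworks gives (3.4) for the new network.

**Step 2. Elimination of the subnetworks.** Consider a trajectory. In this step, $O(\cdot)$ is meant in every norm $\|\cdot\|_r$. The constants may depend on $k$ and $r$, but not on $n$, $j$ or the trajectory.

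Each subnetwork follows one of its own trajectories. Therefore

$$a_{ji}=\xi_{ji}+\chi_i*f_{ji}+O(1/n).\tag{3.9}$$

This gives, successively, $a_j=O(1)$, $f_j=O(n^{-1/2})$ and $a_j-\xi_j=O(n^{-1/2})$. By (1.3), $p=\mathsf E|\xi_1|^6+O(n^{-1/2})$, and so $\zeta(p-\Lambda')=1+O(n^{-1/2})$. With $z=(s,q)$, we deduce

$$f_j=n^{-1/2}\,\partial_q\Phi_k(z)\,\nabla\phi(\xi_j)+O(1/n).$$

Insert this in (3.9), and expand $\phi(a_j)$ around $\xi_j$. We get

$$q(t)=q^0(t)+\int_0^\infty\Sigma_n(t,u)\,\partial_q\Phi_k(z(t-u))\,du+O(n^{-1/2}),$$

where $q^0=n^{-1/2}\sum_j\phi(\xi_j)$ and

$$\Sigma_n(t,u)=\frac1n\sum_{j,i}\chi_i(u)\,\partial_i\phi(\xi_j(t))\,\partial_i\phi(\xi_j(t-u)).$$

The $\xi_{ji}$ are independent and centered. By (3.3), $q^0$ has covariance $Q$ and $\mathsf E\,\Sigma_n(t,u)=\Sigma(u)$. By (1.3), $\|q^0\|_r$ is bounded independently of $n$ and $k$, and

$$\|\Sigma_n(t,u)-\Sigma(u)\|_{L^r}\le C_rn^{-1/2}\sum_i|\chi_i(u)|.$$

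Since $\partial_q\Phi_k$ is bounded, we may replace $\Sigma_n$ by $\Sigma$. Together with the equation of $s$, this yields

$$z=e+D*G_k(z),\qquad e=(s^0+\chi_\omega*f,\ q^0)+O(n^{-1/2}).\tag{3.10}$$

**Step 3. Removal of the truncation.** Choose $n=n(k)\ge k$ so large that the remainder in (3.10) has norm $\|\cdot\|_k$ at most $1/k$. Let $k\to\infty$. By Lemma 3.1, each norm $\|z\|_r$ stays bounded, uniformly over trajectories.

We have $G_k(z)=z$ for $|z|\le k$, and so $|G_k(z)-z|\le A|z|^2/k$ everywhere. Thus $z-D*z-e$ tends to zero in every norm. Solving this linear equation gives

$$\|s-\xi-R*\chi_\omega*f\|_r\to0,\qquad\xi:=R*(s^0+\chi_\omega*q^0),$$

uniformly over trajectories.

The covariance of $\xi$ is the first component of (3.7). Finally, $\xi(t)$ has the law of $n^{-1/2}$ times a sum of $n$ independent centered variables whose moments stay bounded. The first part of (3.5) follows from (1.3). □

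## 4. Amplification of a difference of temperatures

Write $E_\omega^T(t)=(T\cos\omega t,\sin\omega t)$. In the next statement, no constant depends on $T_*$.

**Proposition 4.1.** *There is an absolute constant $\tau\in(0,1/4]$ with the following property. For every $\varepsilon>0$ there are $K$ and $\Omega_0$ such that, for all $\Omega\ge\Omega_0$ and all $T_*\in(0,1)$, some $K$-realizable pair $(S,\chi)$ satisfies*

$$\sup_{t\ge0}\big|(S,\chi)(t)-e^{-\lambda t}E^T_{\omega_*}(t)\big|\le\varepsilon,\qquad S(0)\le2,\qquad\|\chi\|_{L^1}\le1,$$

*for some $\lambda,T,\omega_*$ with*

$$9\le\lambda\le11,\qquad\tau\le|T-1|\le\tfrac14,\qquad|\omega_*-\Omega|\le K-1.$$

*The roots of the realizing networks have relative temperature $1$.*

We introduce a large parameter $\kappa$. In this section, $o(1)$ denotes a quantity that is arbitrarily small when $\kappa$ is large and $\Omega$ is large in terms of $\kappa$. It is uniform in $T_*$ and in the pairs considered. For complex pairs $B=(Q,\Sigma)$ we use the norm

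$$\|B\|=\int_0^\infty(1+\sqrt\kappa\,t)(|Q|+|\Sigma|)\,dt.$$

### 4.1. A resonant interaction

Approximate a Cauchy law weakly by finitely supported symmetric probability measures. This gives one such measure $\sum p_i\delta_{h_i}$, depending only on $\kappa$, with

$$\Big|\sum p_i\cos h_it-e^{-(\kappa-1)t}\Big|\le\kappa^{-2}e^{t/2}\qquad\text{for all }t\ge0.$$

For $|\omega-\Omega|\le3\kappa^2$, put $P_\omega=\kappa\sum p_iZ_{\omega+h_i}$. By (3.2),

$$\|P_\omega-\kappa e^{-\kappa t}E^1_\omega\|=o(1).\tag{4.1}$$

From now on, $\omega$ is one of the two frequencies $\Omega\pm\kappa^2$, $\omega'$ is the other one, and $\omega''=2\omega'-\omega$. For a pair $B$ attached to the frequency $\omega$, define

$$\nu=\int_0^\infty Q\cos\omega t\,dt,\qquad\sigma=\int_0^\infty\Sigma\sin\omega t\,dt,\qquad\varpi=\int_0^\infty\Sigma\cos\omega t\,dt,$$

and $T(B)=(2+\nu)/(2+\sigma)$. Our model pair is

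$$M_\omega(T)=144\,\kappa e^{-\kappa t}\,(E^T_{\omega'})^2E^1_{\omega''}.$$

By (3.3),

$$(E^T_{\omega'})^2E^1_{\omega''}=\big(T^2\cos^2\omega't\,\cos\omega''t,\ \ T^2\cos^2\omega't\,\sin\omega''t+T\sin2\omega't\,\cos\omega''t\big).$$

Its part of frequency $\omega$ is $\frac14\big(T^2\cos\omega t,(2T-T^2)\sin\omega t\big)$. The other frequencies are $\omega''$ and $2\omega'+\omega''$, which are at distance at least $4\kappa^2$ from $\omega$. For bounded complex $T$, the pair $M_\omega(T)$ therefore has

$$\nu=18T^2+o(1),\qquad\sigma=18(2T-T^2)+o(1),\qquad\varpi=o(1).\tag{4.2}$$

This leads to the function

$$\boxed{\ F(T)=\frac{1+9T^2}{1+9(2T-T^2)},\qquad F(1)=1,\qquad F'(1)=\frac95.\ }$$

Let $\mathcal D_\omega$ be the complex ball $\|B-M_\omega(1)\|<1$. On this ball $\|B\|\le A$, and by (4.2)

$$|\nu-18|,\ |\sigma-18|,\ |\varpi|\le2,\qquad|T(B)-1|\le\tfrac14.\tag{4.3}$$

Put $z_\pm=(\sigma\pm i\varpi)/2$ and $e_\pm^a(t)=e^{-(1+a)t\pm i\omega t}\,\mathbf I_{t\ge0}$.

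**Lemma 4.1.** *Every $B\in\mathcal D_\omega$ is stable at $\omega$, and uniformly on $\mathbf R_+$*

$$\mathcal F_\omega(B)=\Big(T(B)\,\frac{e_+^{z_+}+e_-^{z_-}}2,\ \frac{e_+^{z_+}-e_-^{z_-}}{2i}\Big)+o(1).\tag{4.4}$$

*The error in the second component is also $o(1)$ in $L^1$.*

*Proof.* By (3.2), $\chi_\omega=(e^0_+-e^0_-)/2i+o(1)$ in $L^1\cap L^\infty$. A translation by $u$ changes $e^{-t}\mathbf I_{t\ge0}$ by at most $2u$ in $L^1$, and $\int_0^\infty u(|Q|+|\Sigma|)\,du\le A\kappa^{-1/2}$. Hence, in $L^1$,

$$e^0_\pm*\Sigma=(\varpi\mp i\sigma)e^0_\pm+o(1),\qquad\chi_\omega*\Sigma=-z_+e^0_+-z_-e^0_-+o(1).$$

For bounded $a,b$ with nonnegative real parts, direct integration gives

$$a\,e^0_\pm*e^a_\pm=e^0_\pm-e^a_\pm,\qquad e^a_+*e^b_-=O(1/\Omega)\ \text{ in }L^1\cap L^\infty.$$

By (4.3), $\operatorname{Re}z_\pm\ge0$. Therefore, for $\vartheta\in[0,1]$,

$$(\mathbf 1-\vartheta\chi_\omega*\Sigma)*\big(\mathbf 1-\vartheta z_+e_+^{\vartheta z_+}-\vartheta z_-e_-^{\vartheta z_-}\big)=\mathbf 1+o(1)\quad\text{in }\mathcal A.$$

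This proves stability and determines $R$ up to $o(1)$. The same identities give the assertions on $\chi:=R*\chi_\omega$.

Integrating the expression just obtained for $\chi$ gives, uniformly in $t\ge0$,

$$\chi*\check\chi(t)=\frac{e_+^{z_+}(t)+e_-^{z_-}(t)}{4(2+\sigma)}+o(1).$$

Likewise $\chi_\omega*\check\chi_\omega=\frac14e^{-|t|}\cos\omega t+o(1)$ on $\mathbf R$. Since $Q$ is even and $e^{-|t|}$ is Lipschitz,

$$S_\omega+\chi_\omega*\check\chi_\omega*Q=(4+2\nu)\,\chi_\omega*\check\chi_\omega+o(1)$$

uniformly on $\mathbf R$. Convolution with $R*\check R$ turns this into $(4+2\nu)\chi*\check\chi+o(1)$, which is the first component of (4.4). □

For $B\in\mathcal D_{\omega'}$ we define a new pair, attached to the frequency $\omega$, by

$$\mathcal R(B)=144\,\mathcal F_{\omega'}(B)^2\,P_{\omega''}.$$

Let $\mathcal D'_\omega$ be the ball of radius $1/2$ with the same center as $\mathcal D_\omega$.

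**Lemma 4.2.** *The maps*

$$B\mapsto\mathcal R(B)-M_\omega(T(B)),\qquad B\mapsto T(\mathcal R(B))-F(T(B))$$

*are $o(1)$ on $\mathcal D_{\omega'}$. Their Lipschitz constants on $\mathcal D'_{\omega'}$ are $o(1)$.*

*Proof.* Lemma 4.1 gives

$$|\mathcal F_{\omega'}(B)(t)-E^{T(B)}_{\omega'}(t)|\le A\min(1,t)+o(1).$$

With (4.1), this shows that the first map is $o(1)$. By (4.2) so is the second, because $|2+18(2T-T^2)|\ge18$ when $|T-1|\le1/4$.

Both maps are holomorphic on $\mathcal D_{\omega'}$. Indeed, they are composed of bounded multilinear maps, inversion in $\mathcal A$, and division by nonvanishing scalars. Cauchy's estimate bounds their derivatives on the half ball. □

### 4.2. Proof of Proposition 4.1

The errors $o(1)$ may be much larger than $1-T_*$. We therefore follow the difference of two orbits of $\mathcal R$, for which Lemma 4.2 gives relative errors.

Let $\Lambda$ exceed both $144\kappa$ and four times the number of atoms $h_i$. Fix

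$$K\ge\max\{K(\Lambda),\ 3\kappa^2+\max|h_i|+2\}.$$

These numbers depend only on $\kappa$. Call $B$ *admissible at $\omega$* if it is a bath of size $\Lambda$ and lies in $\mathcal D'_\omega$. By Lemma 4.1 and Proposition 3.1, the pair $(S,\chi)=\mathcal F_\omega(B)$ is then $K$-realizable, and $S(0)\le2$.

Let $A_1\ge50$ be an absolute Lipschitz constant for $T\mapsto M_\omega(T)$ on $|T-1|\le1/4$. Choose $\tau\le1/(4A_1)$ such that $F'\ge1.7$ on $[1-\tau,1+\tau]$. We claim that some admissible bath satisfies $|T(B)-1|\ge\tau$.

Suppose not. If $B$ is admissible at $\omega'$, then

$$\|\mathcal R(B)-M_\omega(1)\|\le A_1\tau+o(1)<\tfrac12,$$

so $\mathcal R(B)$ is admissible at $\omega$. Now let $B,B'$ be admissible at the same frequency, with

$$\|B-B'\|\le A_1\,|T(B)-T(B')|.\tag{4.5}$$

Lemma 4.2 gives

$$|T(\mathcal RB)-T(\mathcal RB')|\ge(1.7-o(1))\,|T(B)-T(B')|\ge\tfrac32|T(B)-T(B')|,$$

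$$\|\mathcal RB-\mathcal RB'\|\le(1+o(1))A_1\,|T(B)-T(B')|\le A_1|T(\mathcal RB)-T(\mathcal RB')|.$$

Thus (4.5) is preserved, and the difference of the values of $T$ grows geometrically. This contradicts (4.3) as soon as one admissible couple satisfies (4.5) with $T(B)\ne T(B')$.

To find one, write $P_\omega=(Q_1,\Sigma_1)$. The same oscillators at relative temperature $T_*$ give the pair $(T_*Q_1,\Sigma_1)$. Put

$$B=144Z_{\omega'}^2P_{\omega''}+\tfrac1{10}(Q_1,\Sigma_1),\qquad B'=144Z_{\omega'}^2P_{\omega''}+\tfrac1{10}(T_*Q_1,\Sigma_1).$$

By (3.2) and (4.1), the common first term is $M_\omega(1)+o(1)$, and both baths are admissible. They have the same $\sigma$, and

$$\|B-B'\|\le\frac{1-T_*}{10}(1+o(1)),\qquad T(B)-T(B')=\frac{1-T_*}{10}\cdot\frac{1/2+o(1)}{2+\sigma}>0.$$

Since $2+\sigma\le22$, inequality (4.5) holds. This proves the claim.

Take the admissible bath given by the claim. It is real, so the main term of (4.4) is $e^{-\lambda t}E^{T(B)}_{\omega_*}$, with $\lambda=1+\sigma/2$ and $\omega_*=\omega-\varpi/2$. The remaining assertions follow from (4.3) and Lemma 4.1. □

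## 5. Metastability and the invariant measure of a mean field system

### 5.1. A cell with a large static response

Let $\alpha\in(0,1)$. Apply Proposition 4.1 with $\varepsilon=\alpha$, and suppose $\Omega\ge\max(\Omega_0,4K/\alpha)$. Choose a realizing network with $\|\xi\|_8\le2\beta_8$, whose error in (3.5) is at most $\alpha^2$ for $r=8$. Denote its root by $a$. Add an uncoupled oscillator $b$, of relative temperature $1$ and frequency

$$\omega_b=\omega_*+\operatorname{sgn}(T-1).$$

We call the result a *cell*. Define

$$g(a,b)=\alpha^{-1}\sin(\sqrt\alpha\,a)\sin(\sqrt\alpha\,b).$$

This function satisfies

$$\begin{gathered}|g|\le\min(\alpha^{-1},|ab|),\qquad|\nabla g|^2\le\min(\alpha^{-1},a^2+b^2),\\ \|\nabla^2g\|\le1,\qquad|\nabla g-(b,a)|\le A\alpha(|a|+|b|)^3.\end{gathered}\tag{5.1}$$

The cell *receives the input* $w(t)$ when its interaction $U$ is replaced by $U+w(t)g$. Put $\jmath(t)=1-(1+10t)e^{-10t}$. This function increases from $0$ to $1$.

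**Lemma 5.1.** *Let the cell be stationary with input $0$ for $t\le0$, and receive the input $\alpha$ for $t>0$. There are absolute constants $A_0\ge1$ and $A$, independent of $\alpha$, such that at every time $t\ge0$*

$$\mathsf E\,g^2\le A_0,\qquad\mathsf E|\nabla g|^2\le A_0,\qquad\mathsf E\,g\ge\frac{\alpha\tau}{290}\,\jmath(t)-A\alpha^2.$$

*Proof.* The force $w\nabla g$ is bounded by $1$. Thus, in $\|\cdot\|_8$,

$$a=\xi+\chi*(w\,\partial_ag)+O(\alpha^2),\qquad b=b^0+\chi_{\omega_b}*(w\,\partial_bg),$$

and $\|a\|_8+\|b\|_8\le A$. With (5.1), this gives the first two bounds.

It also gives $\|a-\xi\|_8+\|b-b^0\|_8\le A\alpha$. Consequently both $\nabla g(a,b)$ and $\nabla g(\xi,b^0)$ equal $(b^0,\xi)+O(\alpha)$ in $\|\cdot\|_2$. The process $b^0$ is symmetric and independent of $\xi$, so $\mathsf E\,g(\xi,b^0)=0$. Taylor's formula yields

$$\mathsf E\,g=\mathsf E\big[b^0(a-\xi)+\xi(b-b^0)\big]+O(\alpha^2)=\alpha\int_0^t(\chi S_{\omega_b}+S\chi_{\omega_b})\,ds+O(\alpha^2).$$

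By Proposition 4.1 and (3.2), the integrand is

$$e^{-(\lambda+1)s}\Big\{\frac{|T-1|}2\sin s+\frac{T+1}2\sin(\omega_*+\omega_b)s\Big\}+O(\alpha)e^{-s}.$$

The rapidly oscillating term has integral $O(1/\Omega)=O(\alpha)$. For $l=\lambda+1\in[10,12]$,

$$\int_0^te^{-ls}\sin s\,ds=\frac{1-e^{-lt}(\cos t+l\sin t)}{1+l^2}\ge\frac{\jmath(t)}{145}.$$

The last bound follows. □

We now fix the constants, in this order. First put $t_0=(\tau/(2400A_0))^2$. Then choose $\alpha$ so small that Lemma 5.1 gives

$$\mathsf E\,g\ge4\rho\,\jmath(t)\quad\text{for }t\ge t_0,\qquad\text{where }\rho:=\frac{\alpha\tau}{1200}.\tag{5.2}$$

Finally put $\delta=\rho\,\jmath(t_0)\le\rho$. The numbers $t_0,\alpha,\rho,\delta,K,\Omega_0$ are now absolute, and

$$\alpha^2A_0t_0=\frac{\rho^2}{4A_0}.\tag{5.3}$$

The cell itself, and its number $d_1$ of oscillators, depend on $\Omega$ and $T_*$.

### 5.2. The potentials

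Take $N=\lfloor(d-1)/d_1\rfloor$ copies of the cell, with distinguished coordinates $(a_j,b_j)$. The remaining oscillators, which include $x_1$, have frequency $\Omega$ and relative temperature $1$. This defines $\Theta$. Let $U_0$ be the sum of the interactions of the cells.

Set $\psi(u)=1-\zeta(u/\delta-1)$ and $\Psi(u)=\int_{-\infty}^u\psi$. Thus $\psi=0$ for $u\le\delta$, and $\psi=1$ for $u\ge2\delta$. For $v\in\{-1,1\}^N$ and $\eta\in(0,1]$, define

$$u_v=\frac1N\sum_{j=1}^Nv_j\,g(a_j,b_j),$$

$$\boxed{\ U_v=U_0+\alpha N\,\Psi(u_v)+\eta N\sin\Big(\frac{x_1}{\sqrt N}\Big)\psi(u_v).\ }$$

Let $V_0$ and $V_v$ be given by (2.2). Their gradients vanish at the origin.

By (5.1), $|\nabla u_v|^2\le1/(\alpha N)$ and $\|\nabla^2u_v\|\le1/N$. Together with (3.4), this bounds $\|\nabla^2U_0\|$ and $\|\nabla^2U_v\|$ by an absolute constant $K_1\ge2K+1$. Also $|\omega_i^2+1-\Omega^2|\le(3K+1)\Omega$. Hence (2.1) holds with

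$$K_0:=\max\{\Omega_0,\ 4K/\alpha,\ 3K+1+K_1\}.$$

The potential of one cell with constant input $w\in\{0,\alpha\}$ also satisfies (2.1), so (1.2) applies to it. Let $\pi_w$ be its invariant measure. By symmetry in $b$, and by letting $t\to\infty$ in Lemma 5.1 and (5.2),

$$\pi_0(g)=0,\qquad\pi_\alpha(g)\ge4\rho,\qquad\pi_\alpha(g^2)\le A_0.\tag{5.4}$$

The change of variables $b_j\mapsto v_jb_j$ shows that $I(V_v)$ does not depend on $v$. We write $V_+$ and $u$ when all $v_j=1$. For $V_+$, every cell receives the input

$$w=\alpha\psi(u)+\eta\sin(x_1/\sqrt N)\,\psi'(u).\tag{5.5}$$

This input equals $0$ when $u\le\delta$, and $\alpha$ when $u\ge2\delta$.

### 5.3. Estimate on the invariant measure

From now on, constants $C$ and $c$ may depend on the cell, but not on $N$.

**Lemma 5.2.** *There are $\eta_0>0$ and $N_0$ such that $\int\psi(u)\,d\mu_{V_+}\ge\eta_0$ whenever $N\ge N_0$ and $\eta\le\eta_0$.*

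*Proof.* Let $\mathsf P$ be the law of the stationary solution. If the lemma fails, there is a sequence along which

$$N\to\infty,\qquad\eta\to0,\qquad\mathsf E\,\psi(u)\to0.\tag{5.6}$$

We show that the system would then settle in the region $u>2\delta$ much more often than it leaves it. The constants in this proof do not depend on $\eta$.

**Step 1. Preliminary bounds.** Let $z_j$ be the position and velocity of the $j$th cell, and $z_j^0$ those of its free motions. The interaction forces and the input are bounded, so $|z_j-z_j^0|\le C$. The same bound holds if the input after time $0$ is replaced by a deterministic one with values in $[0,\alpha]$.

The $z_j^0$ are independent Gaussian processes. Their suprema on a bounded interval have finite exponential moments. Since $|\dot u|\le CN^{-1}\sum|z_j|$, the exponential Markov inequality gives the following fact, for the true input and for the modified ones.

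(L) On an interval of given length, $u$ is Lipschitz with a constant independent of $N$, outside an event of probability at most $e^{-N}$.

Put $\varepsilon=\alpha^2\delta/6$. Let $\mathcal G$ be the event that at most $\varepsilon N$ of the points $z_j(0)$ lie outside a fixed ball. By independence of the $z_j^0(0)$, we have $\mathsf P(\mathcal G^c)\le2^Np^{\varepsilon N}$, where $p\to0$ as the radius grows. Choose the radius so that $\mathsf P(\mathcal G^c)\le e^{-N}$.

Let $\tilde z_j$ continue $z_j$ after time $0$, with the same noise and a deterministic input. Given the past at time $0$, these processes are independent. Write $\mathsf E_0$ for the corresponding conditional expectation. By (1.2), there is $t_1\ge t_0$, independent of $N$, such that on $\mathcal G$

$$\Big|\frac1N\sum_j\mathsf E_0\,f(\tilde z_j(t))-\pi_w(f)\Big|\le3\varepsilon\alpha^{-2}=\frac\delta2\tag{5.7}$$

for each constant input $w\in\{0,\alpha\}$, all $t\ge t_1$ and all measurable $f$ with $|f|\le\alpha^{-2}$.

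Define the events

$$O_i=\{u>2\delta\text{ on }[it_1,(i+1)t_1]\}.$$

**Step 2. The cost of leaving.** Use the constant input $\alpha$, and let $\tilde u$ be the corresponding mean. On $O_0\setminus O_1$, the first time at which $u=2\delta$ lies in $(t_1,2t_1]$. Up to that time $\tilde u=u$, by (5.5). Outside the exceptional event of (L), we then have $\tilde u(t)\le3\delta\le3\rho$ at some point $t$ of a fixed finite grid in $[t_1,2t_1]$.

On $\mathcal G$, (5.4) and (5.7) give

$$\mathsf E_0\,\tilde u(t)\ge\frac{7\rho}2,\qquad\frac1N\sum_j\mathsf E_0\,g(\tilde z_j(t))^2\le2A_0.$$

Apply (1.4) conditionally, with $s=\rho/2$ and $M=2/\alpha$. Stationarity gives $\mathsf P(O_1)=\mathsf P(O_2)$, and therefore

$$\mathsf P(O_2\setminus O_1)=\mathsf P(O_1\setminus O_2)=\mathsf P(O_0\setminus O_1)\le C\exp\Big(-\frac{N\rho^2}{20A_0}\Big).\tag{5.8}$$

**Step 3. The cost of entering.** Now give the cells the input $\bar w=\alpha\,\mathbf I_{t\ge t_1}$, and leave the equations of the other oscillators unchanged. Let $\widetilde{\mathsf P}$ be the law of this system on $[0,3t_1]$, started from $\mu_{V_+}$. Let $\tilde w$ be the expression (5.5) evaluated along it.

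Only the drifts of the velocities of the $a_j$ and $b_j$ are changed. These oscillators have relative temperature $1$. By (3.1) and Girsanov's theorem,

$$\operatorname{Ent}(\widetilde{\mathsf P}\,|\,\mathsf P)=\frac18\int_0^{3t_1}\mathsf E\Big[|\bar w-\tilde w|^2\sum_j|\nabla g(\tilde z_j)|^2\Big]dt.$$

The random variable in brackets is at most $CN$. We split the integral into three parts.

On $[0,t_1]$, Gronwall's lemma applied to each cell gives $|\tilde u-u|\le C\int_0^{t_1}|w|\,dt$. By (5.5) and (5.6), the right hand side tends to $0$ in $L^1$. Hence $\mathsf E|\tilde w|\to0$, and this part is $o(N)$.

For $t\ge t_1$ we use (5.7) at time $t_1$ with $w=0$. We take for $f$ the expectation of $g$, or of $|\nabla g|^2$, after a further time $t-t_1$ under the input $\alpha$. Then $\pi_0(f)$ is exactly the quantity estimated in Lemma 5.1.

On $[t_1,t_1+t_0]$ this gives $N^{-1}\sum\mathsf E|\nabla g(\tilde z_j)|^2\le1.1A_0+o(1)$. Also $|\bar w-\tilde w|\le\alpha+o(1)$. By (5.3), this part is at most $N\big(\rho^2/(29A_0)+o(1)\big)$.

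On $[t_1+t_0,3t_1]$, inequality (5.2) gives $\mathsf E_0\,\tilde u\ge7\delta/2$ on $\mathcal G$. The conditional variance of $\tilde u$ is at most $1/(\alpha^2N)$. By (L) and a finite grid, $\tilde u>2\delta$ on the whole interval with probability tending to one. On that event $\tilde w=\bar w$ throughout the interval, so this part is $o(N)$.

The last argument also shows that $\widetilde{\mathsf P}(O_2)\to1$. Moreover $\mathsf E_0\,\tilde u(t_1)\le\delta/2$ on $\mathcal G$, so $\widetilde{\mathsf P}(O_1)\to0$. Inequality (1.5) now gives

$$\limsup\frac1N\log\frac1{\mathsf P(O_2\setminus O_1)}\le\frac{\rho^2}{29A_0}.$$

This contradicts (5.8). □

### 5.4. Proof of Theorem 2.1

Under $V_0$ the oscillator $x_1$ is uncoupled, so $I(V_0)=0$. Under $V_+$, taking stationary expectations in its equation gives

$$(\Omega^2+1)\,I(V_+)=\Omega\eta\sqrt N\;\mathsf E\big[\cos(x_1/\sqrt N)\,\psi(u)\big].$$

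We have $|x_1-x_1^0|\le C\eta\sqrt N$, with $C$ independent of $\eta$. By Lemma 5.2, the expectation on the right is therefore at least $\eta_0-C(\eta^2+1/N)$. Fix $\eta$ small. There is then $c_1>0$ such that, for large $d$,

$$I(V_v)\ge c_1\sqrt d\qquad\text{for every }v.\tag{5.9}$$

*Proof of* (i). Fix the internal randomness of the algorithm and run it on $V_0$. Choose $v$ uniformly and independently. For each queried point $x$, (1.4) and (5.1) give

$$\mathsf P\{u_v(x)\ge\delta\}\le e^{-c_2N},$$

where $c_2>0$ is absolute. If $u_v(x)<\delta$, then $V_v=V_0$ in a neighbourhood of $x$.

Suppose the algorithm makes at most $e^{c_2N/2}$ queries. With probability at least $1-e^{-c_2N/2}$, it receives the same answers for $V_0$ and $V_v$, and so returns the same number. By (5.9), that number cannot be within $c_1\sqrt d/3$ of both $I(V_0)$ and $I(V_v)$. The failure probability for $V_0$ and the average failure probability for the $V_v$ therefore add up to at least $1-e^{-c_2N/2}$. For large $d$, one of these potentials has failure probability greater than $1/3$.

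*Proof of* (ii). Start the systems with potentials $V_+$ and $V_0$ from the origin, with the same noise. They coincide until $u$ reaches $\delta$. Under $V_0$ the cells are independent, and $\mathsf E\,g=0$ at all times. By (1.4), $\mathsf P\{u(t)\ge\delta/2\}\le e^{-cN}$ for every $t$.

Statement (L) holds uniformly over unit intervals. Its proof is unchanged, with the free motions now started from the origin. Hence $u$ reaches $\delta$ before time $t$ with probability at most $C(1+t)e^{-c_3N}$, for some $c_3>0$. The first coordinates of the two systems never differ by more than $C\sqrt N$, and that of the system with $V_0$ is centered. For $V_+$ we obtain

$$|\mathsf E_{0,0}\,X^1_t|\le C\sqrt N\,(1+t)\,e^{-c_3N}.$$

With (5.9), this proves (ii) for $t\le e^{c_3N/2}$.

Finally, $N\ge d/(2d_1)$ for large $d$, and returning to the original units multiplies times and lengths by constants independent of $d$. □

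## 6. Conclusion

We have shown that, at low friction, uniform convexity does not make the invariant measure of (1.1) computable in large dimension. Under the friction bound of Hypothesis 1.1, and for fixed temperatures, the worst-case number of queries is polynomial in $d$ when the temperatures are equal and at least exponential when they are not. In the second case, no choice of discretization scheme or extrapolation can remove the obstruction.

The result has three limitations. First, it is a worst-case statement, and our potentials contain interactions of long range. It says nothing about a given mechanical structure with local couplings. Second, we have not estimated $c$ and $d_0$, which deteriorate in our construction as $\theta_2/\theta_1\to1$. Temperature differences that vanish at a prescribed rate in $d$ are therefore not covered. Third, $K_0$ is large, and we do not decide the cost for

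$$\frac{\sqrt L-\sqrt m}{K_0}<\gamma\le\sqrt L-\sqrt m.$$
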